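# Electric Vehicle Valet: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the hardness theorem of Khodabakhsh et al. for the Electric Vehicle (EV) valet problem: scheduling discharges for maximum reward is strongly NP-hard, even with one station, 0-1 rewards and a common charging time. The proof is a direct reduction from Vertex Cover. The vehicles are the vertices, and each edge restricts availability at a single time. Correctness rests on one observation: two consecutive shifts use every vehicle exactly once, so the same vehicles return every second shift.

## I. Introduction

We revisit the scheduling problem behind the EV valet service of Khodabakhsh et al. [1]. Owners leave their cars with a valet, who earns rewards by discharging them into the grid at congested places and times. A discharged car must recharge before it can be used again. The main hardness result of [1], their Theorem III.1, says that finding the best schedule is strongly NP-hard even in a very restricted setting.

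**Description of the Idea.** Suppose that a valet has $m$ cars and must cover shifts that alternately need $k$ and $m-k$ of them. Suppose also that recharging keeps a car out of the next shift. Once the $k$ cars of the first shift are chosen, the other $m-k$ must work the second, the original $k$ must work the third, and so on. The valet is thus committed to one set of $k$ cars, and each odd shift can test whether this set contains an endpoint of a given edge.

**Our Contributions.**

1. We prove the theorem of [1] in full: strong NP-hardness with one station, 0-1 rewards and a common charging time. The only outside fact used is the NP-completeness of Vertex Cover.
2. We construct the single-station instance directly. There is no intermediate problem, no extra station or vehicle, and each direction of the correctness proof takes a few lines.

The theorem itself is not new, and we do not revisit the algorithms of [1].

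## II. Related Work

Khodabakhsh et al. [1] reduce from 3D-Matching in two stages. They first build an instance with many stations, stating the soundness direction without proof. They then outline a conversion to one station, using five blocks of times whose sizes alternate between the size of a matching and the number of unused triples. We take from them the use of spaced blocks, with filler rewards that occupy the unselected vehicles. We repeat this pattern once per edge of a graph, which removes both the first stage and the encoding of triples.

The closest argument we know is due to Bredereck et al. [2, Proposition 2.2 and Lemma 2.3], for multistage committee elections. They test one edge per stage, and they keep a committee fixed by forcing it to alternate with its complement. Their reduction passes through a half-size version of Vertex Cover and a second election problem. Our proof uses the same mechanism, but obtains the alternation from the charging time alone and for any cover size.

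With one station and a common charging time, collecting all rewards amounts to list coloring a unit interval graph, with times as vertices and vehicles as colors. Marx [3] proves that even precoloring extension is NP-complete on these graphs. Das et al. [4] build on his theorem to show that distance list coloring of paths is NP-complete, which gives another route to the result of [1]. That route needs Marx's reduction and a further one, while ours needs neither. We also recall that Jansen [5] proves list coloring NP-complete on the union of two overlapping cliques, a graph that can be laid out as three shifts.

In blocking bandits, an arm cannot be played for some time after each use. Bishop et al. [6] prove strong NP-hardness of the offline problem when blocking durations may vary. Cesa-Bianchi et al. [7] prove NP-hardness when all arms have the same blocking time. We cite [5] from memory and know [7] only from its abstract, so we have not compared our proof with those two.

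## III. Preliminaries

In this section we recall the model of [1] and then prove the theorem.

### A. Problem definition

Write $[T]=\{1,\dots,T\}$. An instance has vehicles $\mathcal V=[m]$, stations $\mathcal J$ and times $[T]$. Vehicle $i$ has a set of available times $\mathcal T_i\subseteq[T]$ and a charging time $C_i\in\mathbb N$. A discharge at station $j$ and time $t$ earns the reward $p_{j,t}$.

A *schedule* is a set of discharges $(i,j,t)$ such that:

- (a) each station receives at most one vehicle at each time;
- (b) vehicle $i$ is discharged only at times in $\mathcal T_i$;
- (c) any two discharges of vehicle $i$ are more than $C_i$ time units apart.

The *valet problem* asks for a schedule of maximum total reward. The schedules are exactly the feasible solutions of the integer program (1) in [1].

### B. Hardness result

**Theorem III.1.** *The valet problem is strongly NP-hard, even when there is one station, every reward is 0 or 1, and all vehicles have the same charging time.*

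*Proof.* We reduce from Vertex Cover. The input is a graph with vertex set $[m]$ and edges $e_1,\dots,e_q$, where $q\ge1$, together with an integer $1\le k<m$. The question is whether some set of exactly $k$ vertices meets every edge. This is NP-complete [8]; asking for exactly $k$ changes nothing, since a smaller cover can be enlarged.

*Construction.* Take one station, one vehicle per vertex, the charging time $C=3m$ and the horizon $T=4mq$.

- For $s=1,\dots,2q$, *shift* $s$ is a run of consecutive times starting at $2m(s-1)+1$. It has $k$ times if $s$ is odd and $m-k$ times if $s$ is even.
- The reward is 1 during the shifts and 0 at all other times.
- Every vehicle is always available, with one exception per edge: at the first time of shift $2h-1$, only the two endpoints of $e_h$ are available.

All numbers are at most $4mq$, so the instance can be written in polynomial time, even in unary. The rewards sum to $mq$. We show that all of them can be collected if and only if the graph has a vertex cover of size $k$.

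The shifts start $2m$ apart and each has fewer than $m$ times. Hence two times in the same or adjacent shifts are less than $3m$ apart, and two times in any other pair of shifts are more than $3m$ apart. For discharges during the shifts, condition (c) therefore says precisely that

$$\text{each vehicle is used at most once in any two consecutive shifts.}\tag{$*$}$$

*From a cover to a schedule.* Let $S$ be a vertex cover of size $k$. Fill shift $2h-1$ with the $k$ vehicles of $S$, starting with an endpoint of $e_h$. Fill every even shift with the other $m-k$ vehicles. This respects the availabilities and $(*)$, and it collects every reward.

*From a schedule to a cover.* Suppose that a schedule collects every reward, and let $S_s$ be the set of vehicles used in shift $s$. Two consecutive shifts contain $m$ times, so by $(*)$ they use each of the $m$ vehicles exactly once. Thus $S_{s+1}=[m]\setminus S_s$, and so

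$$S_1=S_3=\dots=S_{2q-1}.$$

This set has $k$ elements. For every $h$ it contains the vehicle used at the first time of shift $2h-1$, which is an endpoint of $e_h$. It is therefore a vertex cover. ∎

Table I shows the construction for a triangle.

**Table I.** The instance for $e_1=\{1,2\}$, $e_2=\{2,3\}$, $e_3=\{1,3\}$ and $k=2$, with charging time $C=9$. The last row is the schedule obtained from the cover $\{1,2\}$.

| Shift | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Rewarded times | 1, 2 | 7 | 13, 14 | 19 | 25, 26 | 31 |
| Vehicles available at the first time | 1, 2 | all | 2, 3 | all | 1, 3 | all |
| Vehicles discharged, in order | 1, 2 | 3 | 2, 1 | 3 | 1, 2 | 3 |

The consequence for approximation drawn in [1] follows at once.

**Corollary III.2.** *Unless $\mathbf P=\mathbf{NP}$, the valet problem has no fully polynomial-time approximation scheme, even under the restrictions of Theorem III.1.*

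*Proof.* Run such a scheme on the instance above with $\epsilon=1/(2mq)$. If a cover of size $k$ exists, the returned reward is an integer that is at least $mq-\frac12$, so it equals $mq$. Otherwise no schedule has reward $mq$. This decides Vertex Cover in polynomial time. ∎

## IV. Conclusion

We have proved the hardness theorem of [1] by a single reduction from Vertex Cover, in which one counting step forces the same vehicles into every odd shift. The reduction uses many shifts, so a vehicle may be discharged once per edge. The five-block construction outlined in [1] discharges each vehicle at most three times for reward. That restriction is not part of their theorem, and our proof does not provide it.
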